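# On the Rank That Hidden States Allow at a Given Attention Entropy: An Asymptotically Sharp Law for Modern Hopfield Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield attention (MHA) keeps an exponential moving average of the attention scores of earlier layers. It has been observed to reduce token uniformity while leaving attention entropy essentially unchanged. We determine how much rank such a hidden state can give an attention matrix at a prescribed entropy.

Consider one unmasked head on $T$ tokens, with fixed head dimension $d_k$, fixed memory coefficient $\alpha'\in(0,1)$, score scale $\beta\to\infty$, and depth at least $\log\beta/\log(1/\alpha')$. Require every row to have min-entropy at least $\log T-I$, where $\log\beta\ll I\ll\log^2\beta$. We prove that the largest possible nonnegative rank, at any fixed accuracy, is

$$\exp\Big((1+o(1))\,\log\beta\,\sqrt{\tfrac{d_k I}{2\log(1/\alpha')}}\Big),$$

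provided that $T$ is large enough to hold this rank and $\log\log T=o(\sqrt I)$. The same law holds without an entropy condition if a nonnegative correction is allowed on a fraction $e^{-I}$ of each row. The upper bound also improves the known rank bound for ordinary self-attention with spread-out weights. Its main ingredient is a square-root bound on the number of chains in an arbitrary convex cone. The matching examples are explicit.

## 1 Introduction

Self-attention is the update rule of a modern Hopfield network in the adiabatic limit [2, 3]. Masumura and Taki [1] dropped this limit and obtained modern Hopfield attention (MHA), in which a hidden state carries attention scores from layer to layer. They gave evidence that the hidden state counteracts rank collapse. They also found that it has little effect on attention entropy, and they proposed the relation between rank and entropy as a topic for further work.

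An attention matrix can easily have high rank if each query attends to a different single key, but it then mixes nothing. We therefore ask: **how large can the hidden state make the rank of the attention matrix when every query must spread its weight over many keys?**

The answer depends on two numbers. The first is the entropy deficit $I$: no weight may exceed $e^I/T$. The second measures the range of scores that the hidden state can hold. With score scale $\beta$ and sufficient depth, it is

$$\Phi\sim\frac{d_k\log^2\beta}{2\log(1/\alpha')}.$$

For $\log\beta\ll I\ll\Phi$, the largest log-rank is asymptotic to the geometric mean $\sqrt{\Phi I}$, with constant exactly one.

All results concern one unmasked head. Rank means approximate nonnegative rank unless stated otherwise. The contributions are the following.

- **A sharp law for MHA.** For fixed $d_k$, $\alpha'$ and accuracy, we prove matching bounds $\exp((1+o(1))\sqrt{\Phi I})$ in the range above, when $\log T\ge\sqrt{\Phi I}$ and $\log\log T=o(\sqrt I)$ (Theorem 4.2). This is superpolynomial in $\beta$, whereas ordinary attention of the same head dimension has polynomial rank.
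- **A decomposition of every attention matrix.** We give a nonasymptotic approximation by a nonnegative low-rank part and a nonnegative sparse part (Theorem 4.3). It rests on a chain-counting theorem for convex cones (Theorem C.2).
- **A limit on reducing the quadratic cost.** If $\Phi\sim C\log T$ for a constant $C\ge3$, the worst-case cost of such approximations to MHA lies between $T^{2-1/(C-2)-o(1)}$ and $T^{2-1/(C+2)+o(1)}$ (Corollary 4.6).

## 2 Related Works

Dong et al. [5] proved that the features of pure attention networks collapse with depth, and [1] adapted their estimate to MHA. Attention scores were reused across layers earlier, in RealFormer [4]. Entropy collapse is studied in [6], and its relation to rank collapse in [7]. We study the attention matrix itself, which limits the rank of the layer's output for every choice of values.

The closest result is that of Sui, Zhang and Tang [8], recalled as Theorem 4.1. They find the worst-case approximate rank of softmax attention in fixed dimension. Their extremal matrices are close to the identity, and their bound does not depend on entropy. Nonnegative low-rank approximations correspond to linear attention with positive features [9], and Scatterbrain [10] adds a sparse part. Subquadratic algorithms in fixed dimension appear in [11, 12]. As in [11], we first discard keys whose scores are far below the row maximum.

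Several ideas in the proofs come from other fields.

- Our cells are Macbeath regions. Such regions, and their pairing with regions of the polar body, give square-root bounds on the faces and flags of approximating polytopes [13–15]. We need to count all nested sequences of regions, and do so with an operator norm.
- Our decomposition resembles the disjointness protocol of Babai, Frankl and Simon [16]. A geometric-mean law for disjointness under bounded mutual information appears in [17].
- Squaring a linear form to turn incidence into maximization is used by Erickson [18]. Testing rectangles against a Fourier matrix is the standard discrepancy method.

## 3 Method: Rank and Entropy with Hidden States

### 3.1 Modern Hopfield Attention

One head of MHA [1] computes

$$\boldsymbol H_\ell=\alpha'\boldsymbol H_{\ell-1}+(1-\alpha')\frac{\boldsymbol Q_\ell\boldsymbol K_\ell^\top}{\sqrt{d_k}},\qquad \boldsymbol X_{\ell+1}=\alpha\boldsymbol X_\ell+(1-\alpha)\,\mathrm{softmax}(\boldsymbol H_\ell)\boldsymbol V_\ell,$$

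with $\boldsymbol H_0=0$. Ordinary attention scores correspond to $\alpha'=0$. Suppose all query and key entries lie in $[-\gamma,\gamma]$, and define the *score scale* $\beta=(1-\alpha')\gamma^2/\sqrt{d_k}$.

At depth $L$, the attention matrix is $\boldsymbol P=\mathrm{softmax}(\boldsymbol H)$, where $\boldsymbol H=\boldsymbol H_L$ has the form

$$H_{ij}=\sum_{r=1}^m\lambda_rq_{ir}k_{jr},\qquad |q_{ir}|,|k_{jr}|\le1,\qquad \lambda_1\ge\dots\ge\lambda_m\ge0. \tag{1}$$

The weights $\lambda_r$ are $\beta,\beta\alpha',\dots,\beta\alpha'^{L-1}$, each repeated $d_k$ times. For any weights, we call $\boldsymbol P$ *admissible* if its scores have the form (1).

When $\alpha>0$, every admissible matrix occurs in an MHA network of sufficient width. Store all $q_{ir}$ and $k_{ir}$ in input token $i$, and set the value weights to zero before layer $L$. Then $\boldsymbol X_\ell=\alpha^{\ell-1}\boldsymbol X_1$, and rescaled coordinate projections give the required queries and keys.

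All logarithms are natural. Put

$$\Phi=\sum_{r=1}^m\log(1+\lambda_r).$$

By the *deep regime* we mean that $d_k$ and $\alpha'\in(0,1)$ are fixed, $\beta\to\infty$, and $L\ge\log\beta/\log(1/\alpha')$. Weights below $1$ contribute $O(1)$ to $\Phi$. Summing an arithmetic progression for the others gives

$$\Phi=\frac{d_k\log^2\beta}{2\log(1/\alpha')}+O(\log\beta). \tag{2}$$

### 3.2 Rank and Entropy of Attention Weights

Let $\varepsilon\in(0,1)$. A pair $(\boldsymbol F,\boldsymbol E)$ is an *$\varepsilon$-approximation of rank $R$* if $\boldsymbol F$ is a sum of $R$ nonnegative rank-one matrices, $\boldsymbol E$ is nonnegative, and

$$\max_i\sum_j|P_{ij}-F_{ij}-E_{ij}|\le\varepsilon.$$

This condition says exactly that the output has error at most $\varepsilon$ for all values of norm at most one.

Let $R_\varepsilon(\boldsymbol P,I)$ be the least such $R$ when $\boldsymbol E$ may have $e^{-I}T$ nonzero entries per row. Let $R_\varepsilon(\boldsymbol P)$ be the least such $R$ when $\boldsymbol E=0$. Thus $R_\varepsilon(\boldsymbol P)$ is the approximate nonnegative rank, and $R_\varepsilon(\boldsymbol P,I)\le R_\varepsilon(\boldsymbol P)$.

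We call $\boldsymbol P$ *$I$-spread* if $P_{ij}\le e^I/T$ for all $i,j$. Equivalently, every row has min-entropy at least $\log T-I$.

## 4 How Far MHA Improves Attention Rank

### 4.1 The Bound without Hidden States

In our notation, the known result for self-attention is the following.

**Theorem 4.1 ([8]).** *Fix $d_k$ and $\varepsilon$, and let $\alpha'=0$. As $\beta\to\infty$, every admissible matrix is within row-wise $\ell_1$ distance $\varepsilon$ of a real matrix of rank $O(\beta^{d_k/2})$. The exponent $d_k/2$ cannot be lowered.*

This theorem does not determine the answer for MHA. The dimension in (1) grows with $\beta$, and the theorem makes no use of entropy.

### 4.2 Theoretical Results

**Theorem 4.2 (rank–entropy law).** *Fix $\varepsilon\in(0,1)$ and work in the deep regime. Suppose that*

$$I/\log\beta\to\infty,\qquad I=o(\log^2\beta),\qquad \log T\ge\sqrt{\Phi I},\qquad \log\log T=o(\sqrt I).$$

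*Then the maximum of $\log R_\varepsilon(\boldsymbol P)$ over admissible $I$-spread matrices is*

$$(1+o(1))\sqrt{\Phi I}=(1+o(1))\,\log\beta\,\sqrt{\frac{d_kI}{2\log(1/\alpha')}}.$$

*The maximum of $\log R_\varepsilon(\boldsymbol P,I)$ over all admissible matrices has the same asymptotics.*

We derive this in Appendix E from two nonasymptotic theorems. They hold for arbitrary weights in (1), and their implied constants are absolute.

**Theorem 4.3 (upper bound).** *For every admissible $\boldsymbol P$, every $I\ge0$, every $\varepsilon\in(0,1)$ and every integer $J\ge1$,*

$$\log R_\varepsilon(\boldsymbol P,I)\le\frac{\Phi}{2J}+\frac{(J-1)I}{2}+O\Big((m+J)\log\frac{2mJ\log(3T)}{\varepsilon}\Big).$$

*This bound is achieved by an approximation with $\boldsymbol F+\boldsymbol E\le\boldsymbol P$ entrywise.*

For $J=\lceil\sqrt{\Phi/I}\,\rceil$, the first two terms sum to at most $\sqrt{\Phi I}$.

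*Outline of the proof (Appendix C).* We repeatedly split off the keys that are nearly optimal for some query. This gives a tree with about $e^{tI}$ nodes at depth $t$. Each path in the tree gives an increasing chain in the cone of affine functions that are nonnegative on the keys. There are only about $e^{\Phi/2}$ essentially different chains, and this limits the depth of the tree.

**Theorem 4.4 (lower bound).** *Let $\varepsilon\in(0,1)$ and $\eta=(1-\varepsilon)/5$. Let $u,B\ge1$ be integers, put $w=\binom{u+2}{2}$, and assume $Bw\le m$. Define*

$$\mu_b=\lambda_{bw},\qquad g=\tfrac12\sum_{b=1}^B\log\mu_b,\qquad I_0=g+B+1.$$

*Suppose that $\Gamma\ge1$ satisfies $\Gamma^2\ge20BI_0/\eta$ and $\mu_B\ge4\Gamma^2u^2$. Then for every $T\ge e^{(u+1)g}$ there is an admissible $I_0$-spread matrix with the following property. Every $\varepsilon$-approximation whose sparse part has at most $\eta e^{-I_0}T^2$ nonzero entries in total has rank $R$ with*

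$$\log R\ge ug-O\big(uB\log(2\Gamma u)+\log\log(3T)+\log(1/\eta)\big).$$

*Outline of the proof (Appendix D).* Each group of $w$ terms in (1) represents the negative square of a bilinear form. The weights then concentrate near an incidence relation. An oscillatory matrix of small norm shows that large rectangles cannot reproduce this relation.

### 4.3 Consequences

The bounds sharpen Theorem 4.1 even without a hidden state.

**Corollary 4.5.** *Let $\alpha'=0$, fix $d_k$, $\varepsilon$ and $x>0$, and let $\beta\to\infty$ with $\log\log T=o(\log\beta)$. Every admissible matrix that is $(x\log\beta+O(1))$-spread satisfies*

$$R_\varepsilon(\boldsymbol P)\le\beta^{\min\{\sqrt{d_kx},\ d_k/2\}+o(1)}.$$

*If $d_k=\binom{u+2}2$ for an integer $u\ge1$ and $T\ge\beta^{(u+1)/2}$, the largest rank among admissible $(\frac12\log\beta+2)$-spread matrices lies between $\beta^{u/2-o(1)}$ and $\beta^{(u+1)/2+o(1)}$.*

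For example, when $d_k=66$, the last entropy condition lowers the exponent from $33$ to a value between $5$ and $5.5$.

The hidden state in [1] is updated at cost $O(T^2)$. To compare this with linear attention plus sparse attention, define the *cost* of an approximation as $TR$ plus the number of nonzero entries of $\boldsymbol E$.

**Corollary 4.6.** *Fix $\varepsilon\in(0,1)$ and $C\ge3$. In the deep regime, suppose $\Phi=(C+o(1))\log T$. Every admissible matrix has an $\varepsilon$-approximation of cost at most $T^{2-1/(C+2)+o(1)}$. For some admissible matrices, every $\varepsilon$-approximation costs at least $T^{2-1/(C-2)-o(1)}$.*

## 5 Conclusion

The hidden state of MHA can raise the rank of an attention matrix without concentrating its weights further. In the range of Theorem 4.2, the largest rank grows from polynomial in $\beta$ to $\exp((1+o(1))\sqrt{\Phi I})$, and no choice of bounded queries and keys does better. The sharp law remains open when $I=O(\log\beta)$, and so does the exact constant when $I$ is a small fixed fraction of $\Phi$.

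## A Limitations

The results are worst-case statements about one unmasked attention matrix. They do not describe trained networks or the decay of feature residuals with depth. The error terms are too large to give useful bounds at present model sizes. Theorem 4.3 proves that a decomposition exists, but gives no fast algorithm for finding it. The lower bound in Corollary 4.6 applies only to the approximations of Section 3.2.

## B Preliminaries

We use Plancherel's theorem and four classical facts.

**(P1) Phragmén–Lindelöf.** Let a function be holomorphic on $\operatorname{Re}t>0$, continuous on $\operatorname{Re}t\ge0$, and of at most polynomial growth. If its modulus is at most $M$ on the imaginary axis, it is at most $M$ on the whole half-plane.

**(P2) Minkowski–Radon [19].** If $c$ is the centroid of a convex body $D\subset\mathbb R^n$, then $c+(c-z)/n\in D$ for every $z\in D$.

**(P3) Bases of maximal volume.** From a compact set of vectors, choose a basis of its span with the largest absolute determinant. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis.

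**(P4) The large sieve [20].** If real numbers $\theta_a$ are pairwise at distance at least $\delta$ modulo $1$, the matrix $(e^{2\pi\mathrm i\theta_ab})_{a,\ 0\le b<p}$ has squared operator norm at most $p+1/\delta$.

We write $|A|$ for the volume of a body or the size of a finite set. For matrices, $\|\cdot\|$ is the Euclidean operator norm.

## C Proof of Theorem 4.3: The Upper Bound

### C.1 The Laplace Transform on a Cone

The Laplace transform is bounded on $L^2(0,\infty)$ [21]. The standard passage to the imaginary axis gives a version for every cone.

**Lemma C.1.** *Let $f_1,f_2$ be bounded measurable functions of compact support on $\mathbb R^n$. Suppose $\langle a,z\rangle\ge0$ whenever $f_1(a)f_2(z)\ne0$. Then for all $t>0$,*

$$\Big|\iint f_1(a)f_2(z)e^{-t\langle a,z\rangle}\,da\,dz\Big|\le(2\pi/t)^{n/2}\|f_1\|_2\|f_2\|_2.$$

*Proof.* Multiply the integral by $t^{n/2}$, using the principal branch. The resulting function is holomorphic for $\operatorname{Re}t>0$ and continuous up to the boundary. By the sign assumption, it is $O(|t|^{n/2})$ there.

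For $t=\mathrm i\omega\ne0$, the integral is $\int f_1(a)\widehat{f_2}(\omega a)\,da$. Cauchy–Schwarz and Plancherel bound it by $(2\pi/|\omega|)^{n/2}\|f_1\|_2\|f_2\|_2$. Now apply (P1). ∎

### C.2 Counting Chains

Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that has nonempty interior and contains no line. Write $x\preceq x'$ when $x'-x\in\mathcal C$. Put

$$[x,x']=\{a:x\preceq a\preceq x'\},\qquad v(x)=|[0,x]|,\qquad\Lambda=2(n+1).$$

Call $x$ and $x'$ *close* if $x\preceq\Lambda x'$ and $x'\preceq\Lambda x$. Write $x\to x'$ if $x\preceq\Lambda^2x'$.

**Theorem C.2.** *Let $\mathcal N$ be a finite subset of the interior of $\mathcal C$ in which no two distinct elements are close. Let $V$ be the volume of $\bigcup_{x\in\mathcal N}[x,2x]$. For each $x_0\in\mathcal N$, the number of chains $x_0\to x_1\to\dots\to x_J$ in $\mathcal N$ is at most*

$$(4n+4)^{3nJ}\sqrt{V/v(x_0)}.$$

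*Proof.* Let $\mathcal C^*$ be the dual cone. For $x\in\mathcal N$, the set

$$D_x=\{z\in\mathcal C^*:\langle x,z\rangle\le1\}$$

is a convex body containing $0$. Every nonzero $z\in\mathcal C^*$ can be rescaled so that $\langle x,z\rangle=1$. Since $\mathcal C^{**}=\mathcal C$, it follows that

$$\langle a,z\rangle\le t\text{ for all }z\in D_x\quad\Longrightarrow\quad a\preceq tx. \tag{3}$$

Let $c_x$ be the centroid of $D_x$. By (P2),

$$(n+1)c_x-z\in\mathcal C^*\qquad(z\in D_x). \tag{4}$$

Define a primal cell and a dual cell by

$$A_x=[x,2x],\qquad A_x^*=c_x+\tfrac1{n+1}D_x.$$

We have $|A_x|=v(x)$. By (4), every $z\in A_x^*$ satisfies $z-c_x\in\mathcal C^*$ and $2c_x-z\in\mathcal C^*$.

*Step 1: the cells of each kind are disjoint.* If $A_x$ meets $A_{x'}$, then $x\preceq2x'$ and $x'\preceq2x$, so $x=x'$. In particular, $V=\sum_xv(x)$.

If $A_x^*$ meets $A_{x'}^*$, then $2c_{x'}-c_x\in\mathcal C^*$. For $z\in D_x$, (4) gives

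$$\langle x',z\rangle\le(n+1)\langle x',c_x\rangle\le2(n+1)\langle x',c_{x'}\rangle\le\Lambda.$$

Hence $x'\preceq\Lambda x$ by (3). By symmetry the two points are close, so $x=x'$.

*Step 2: the volume product is not too small.* Choose $z_1,\dots,z_n\in D_x$ as in (P3), with absolute determinant $\delta$. Then $|D_x|\ge\delta/n!$.

The parallelepiped $\{a:|\langle a,z_i\rangle|\le1/(2n)\text{ for all }i\}$ has volume $n^{-n}/\delta$. Each of its points satisfies $|\langle a,z\rangle|\le1/2$ on $D_x$. By (3), $\pm a\preceq x/2$, so $x/2+a\in[0,x]$. Therefore

$$v(x)\,|A_x^*|\ge\frac1{n^n\,n!\,(n+1)^n}\ge(n+1)^{-3n}. \tag{5}$$

*Step 3: an operator bound.* Define a matrix on $\mathcal N$ by

$$M_{xx'}=\mathbf 1[x\to x']\sqrt{v(x)/v(x')}.$$

For nonnegative unit vectors $\xi,\zeta$, put

$$f_1=\sum_x\xi_x|A_x|^{-1/2}\mathbf 1_{A_x},\qquad f_2=\sum_x\zeta_x|A_x^*|^{-1/2}\mathbf 1_{A_x^*}.$$

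These functions are supported in $\mathcal C$ and $\mathcal C^*$ respectively. They have unit $L^2$ norm by Step 1.

If $x\to x'$, then $\langle a,z\rangle\le4\Lambda^2\langle x',c_{x'}\rangle\le4\Lambda^2$ on $A_x\times A_{x'}^*$. Apply Lemma C.1 with $t=1/(4\Lambda^2)$, and keep only these products of cells in the nonnegative integral. This gives

$$\sum_{x\to x'}\xi_x\zeta_{x'}\sqrt{v(x)|A_{x'}^*|}\le e\,(8\pi\Lambda^2)^{n/2}.$$

Since $M$ is nonnegative, (5) yields

$$\|M\|\le e\,(8\pi\Lambda^2)^{n/2}(n+1)^{3n/2}\le(4n+4)^{3n}.$$

*Step 4: counting.* The product of the entries of $M$ along a chain is $\sqrt{v(x_0)/v(x_J)}$. By Cauchy–Schwarz, the number of chains is therefore

$$\sum_x(M^J)_{x_0x}\sqrt{v(x)/v(x_0)}\le\|M\|^J\sqrt{V/v(x_0)}.\qquad∎$$

### C.3 The Cone of an Attention Matrix

Put $\boldsymbol y_j=(\lambda_rk_{jr})_r$, so that $H_{ij}=\langle\boldsymbol q_i,\boldsymbol y_j\rangle$. Let

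$$K=\operatorname{conv}\{\boldsymbol y_1,\dots,\boldsymbol y_T\}+\{\boldsymbol y:\|\boldsymbol y\|_1\le1\}.$$

Let $\mathcal C$ be the cone of affine functions that are nonnegative on $K$. We identify a function with its constant term and gradient, so $n=m+1$. Since $K$ is a convex body, $\mathcal C$ meets the assumptions of Section C.2. The order $\preceq$ is the pointwise order on $K$.

Put $h_i=\max_jH_{ij}$ and

$$s_i(\boldsymbol y)=h_i+1-\langle\boldsymbol q_i,\boldsymbol y\rangle.$$

Then $s_i\in\mathcal C$, because $\|\boldsymbol q_i\|_\infty\le1$.

Let $\tau=\log(2T/\varepsilon)$. Call key $j$ a *neighbor* of query $i$ if $H_{ij}\ge h_i-\tau$, that is, if $s_i(\boldsymbol y_j)\le\tau+1$. The non-neighbors of a query have total weight at most $Te^{-\tau}=\varepsilon/2$.

Let $\Sigma$ consist of the functions $1+s_{i_1}+\dots+s_{i_t}$, where $0\le t\le J$ and the queries $i_1,\dots,i_t$ have a common neighbor. These functions lie in the interior of $\mathcal C$. Each is at most $\theta=1+J(\tau+1)$ at some key.

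Choose a maximal subset $\mathcal N\subset\Sigma$ that contains the constant $1$ and has no two distinct close elements. For each $\sigma\in\Sigma$, fix a close element $\hat\sigma\in\mathcal N$, with $\hat1=1$. Then

$$\sigma\preceq\sigma'\quad\Longrightarrow\quad\hat\sigma\to\hat\sigma'. \tag{6}$$

We estimate the two volumes in Theorem C.2.

- A function in $[x,2x]$, with $x\in\mathcal N$, is at most $2\theta$ at some key and nonnegative on the unit $\ell_1$ ball around that key. Its gradient therefore lies in $[-2\theta,2\theta]^m$. Its minimum over the keys lies in $[0,2\theta]$, so for a given gradient its constant term lies in an interval of length $2\theta$. Thus $V\le(4\theta)^n$.
- The interval $[0,1]\subset\mathcal C$ contains every function whose constant term is in $[1/4,3/4]$ and whose $r$th gradient coordinate has modulus at most $1/(4m(1+\lambda_r))$ for all $r$. Thus $v(1)\ge(2m)^{-n}e^{-\Phi}$.

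For $x\in\mathcal N$, let $N_t(x)$ count the chains with $J-t$ steps that start at $x$. Then $N_t(x)\ge1$, $N_J(x)=1$, and

$$N_t(x)=\sum_{x\to x'}N_{t+1}(x'). \tag{7}$$

Theorem C.2 gives

$$N:=N_0(1)\le(4n+4)^{3nJ}(8m\theta)^{n/2}e^{\Phi/2}. \tag{8}$$

### C.4 Splitting the Keys

Set $G=Je^I$ and $W=N^{1/J}G^{(J-1)/2}$. We build a rooted tree. A node at depth $t$ has a function $\sigma=1+s_{i_1}+\dots+s_{i_t}$, and receives a set of common neighbors of $i_1,\dots,i_t$. The root has $\sigma=1$ and receives all keys.

Consider a node at depth $t<J$, and a query $i$ that has a neighbor among the keys received there. Then $\sigma+s_i\in\Sigma$. Write $x(i)$ for its representative in $\mathcal N$. Call $i$ *regular* at this node if

$$N_{t+1}(x(i))\ge N_t(\hat\sigma)\,G^t/W,$$

and *irregular* otherwise. By (6) and (7), the regular queries have at most $W/G^t$ distinct representatives.

While some irregular query $i$ has more than $T/G^{t+1}$ neighbors among the keys still held by the node, move those neighbors to a new child with function $\sigma+s_i$. When this stops, the remaining keys are *retained* by the node. Process the children in the same way.

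No node is created at depth $J$. If one were, multiplying the irregularity inequalities along its path would give

$$1=N_J(\hat\sigma)<N\,G^{J(J-1)/2}/W^J=1.$$

Every key is therefore retained by exactly one node, of depth less than $J$. The sets received at depth $t\ge1$ are disjoint and have more than $T/G^t$ elements each. Hence there are at most $G^t$ nodes at depth $t$.

**The sparse part.** Put $E_{ij}=P_{ij}$ if $j$ is a neighbor of $i$ and $i$ is irregular at the node retaining $j$. Put $E_{ij}=0$ otherwise. By the stopping rule, each row has at most

$$\sum_{t<J}G^t\cdot T/G^{t+1}=e^{-I}T$$

nonzero entries.

**The blocks.** Take a node and a representative $x$ of one of its regular queries. Form a block whose rows are the regular queries with $x(i)=x$. Its columns are the retained keys that neighbor at least one of these rows.

There are at most $\sum_{t<J}G^t\cdot W/G^t=JW$ blocks. They are disjoint from each other and from the support of $\boldsymbol E$. Together with that support, they contain every neighboring pair.

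Let $(i,j)$ lie in a block, and let $i'$ be a row of that block that has $j$ as a neighbor. Both $\sigma+s_i$ and $\sigma+s_{i'}$ are close to $x$, so

$$0\le s_i(\boldsymbol y_j)\le\Lambda^2(\sigma+s_{i'})(\boldsymbol y_j)\le\Lambda^2\theta. \tag{9}$$

**The low-rank part.** In each block, apply (P3) to the functions $s_i$ of its rows. Group the columns by the integers $\lfloor2n\,s(\boldsymbol y_j)/\varepsilon\rfloor$, where $s$ runs over the at most $n$ basis functions. By (9), there are at most $(1+2n\Lambda^2\theta/\varepsilon)^n$ groups.

For every row $i$ of the block, $s_i$ varies by at most $\varepsilon/2$ on a group. Replace the entries of row $i$ in that group by their minimum. Since $P_{ij}$ is proportional to $e^{-s_i(\boldsymbol y_j)}$, each entry loses at most a fraction $\varepsilon/2$ of its value. Each group now gives a nonnegative rank-one matrix. Let $\boldsymbol F$ be the sum of these matrices.

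We have $\boldsymbol F+\boldsymbol E\le\boldsymbol P$. Each row loses at most $\varepsilon/2$ inside blocks and at most $\varepsilon/2$ on the remaining non-neighbors. Hence

$$R_\varepsilon(\boldsymbol P,I)\le J\,N^{1/J}(Je^I)^{(J-1)/2}\,(1+2n\Lambda^2\theta/\varepsilon)^n.$$

Taking logarithms and substituting (8) proves Theorem 4.3. ∎

## D Proof of Theorem 4.4: The Lower Bound

### D.1 The Scores

Put $p_b=\lfloor\sqrt{\mu_b}/(2\Gamma u)\rfloor\ge1$. A *label* is a tuple $(Y_b,Z_b)_{b\le B}$ with

$$Y_b\in\{0,\dots,p_b-1\}^u,\qquad Z_b\in\{0,\dots,up_b-1\}.$$

The number $T_0=\prod_bup_b^{u+1}$ of labels satisfies

$$e^{(u+1)g}(4\Gamma u)^{-(u+1)B}\le T_0\le e^{(u+1)g}\le T. \tag{10}$$

Assign labels to the tokens as evenly as possible. Each label is then used between $T/(2T_0)$ and $2T/T_0$ times. Define

$$\delta_b(i,j)=\frac{\langle Y_b(i),Y_b(j)\rangle}{p_b}-Z_b(j),\qquad H_{ij}=-\Gamma^2\sum_b\delta_b(i,j)^2.$$

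To check admissibility, write $\delta_b(i,j)=up_b\langle\xi_i,\zeta_j\rangle$, where

$$\xi_i=(Y_b(i)/p_b,\,-1),\qquad\zeta_j=(Y_b(j),\,Z_b(j))/(up_b).$$

Both vectors lie in $[-1,1]^{u+1}$. Expanding $-\Gamma^2\delta_b^2$ gives $w$ products of a query factor and a key factor, each factor bounded by one. The coefficients have modulus at most $2\Gamma^2u^2p_b^2\le\mu_b$. They therefore fit in terms $(b-1)w+1,\dots,bw$ of (1). All other terms are set to zero.

### D.2 The Entropy

Fix $i$ and draw a label uniformly at random. Modulo $1$, the number $\langle Y_b(i),Y_b\rangle/p_b$ is uniform on a finite subgroup of $\mathbb R/\mathbb Z$. Its fractional part thus lies in $[0,1/\Gamma]$ with probability at least $1/\Gamma$. Given $Y_b$, its integer part equals $Z_b$ with probability $1/(up_b)$.

The components of the label are independent, so

$$\frac1T\sum_je^{H_{ij}}\ge\frac12\prod_b\frac1{e\Gamma up_b}\ge e^{-I_0}.$$

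Hence $P_{ij}\le e^{I_0+H_{ij}}/T$. Since $H_{ij}\le0$, the matrix is $I_0$-spread. Relative entropy is nonnegative, so also

$$0\le\sum_jP_{ij}\log(TP_{ij})\le I_0-\Gamma^2\sum_jP_{ij}\sum_b\delta_b(i,j)^2. \tag{11}$$

### D.3 An Oscillatory Test Matrix

Let $\Omega_b$ be the set of multiples of $1/(up_b)$ in $(1/2,1]$. It has at least $up_b/2$ elements. For independent uniform $\omega_b\in\Omega_b$, define

$$\Theta_{ij}=\mathbb E\exp\Big(2\pi\mathrm i\sum_b\omega_b\delta_b(i,j)\Big).$$

Then $|\Theta_{ij}|\le1$. The bound $\cos a\ge1-a^2/2$ and Cauchy–Schwarz give $\operatorname{Re}\Theta_{ij}\ge1-2\pi^2B\sum_b\delta_b(i,j)^2$. By (11) and the assumption on $\Gamma$,

$$\operatorname{Re}\sum_{i,j}P_{ij}\Theta_{ij}\ge(1-\eta)T. \tag{12}$$

To bound the norm, first consider one index $b$ and omit it from the notation. Its factor $\Theta'$ has rows $X\in\{0,\dots,p-1\}^u$, columns $(Y,Z)$, and entries

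$$\frac1{|\Omega|}\sum_{\omega\in\Omega}U_\omega(X,Y)e^{-2\pi\mathrm i\omega Z},\qquad U_\omega(X,Y)=e^{2\pi\mathrm i\omega\langle X,Y\rangle/p}.$$

The points $\omega a/p$, for $0\le a<p$, are $1/(2p)$-separated modulo $1$. The matrix $U_\omega$ is a $u$-fold tensor power, so (P4) gives $\|U_\omega\|^2\le(3p)^u$. Distinct frequencies are orthogonal in $Z$. Therefore

$$\|\Theta'\|^2=\Big\|\frac{up}{|\Omega|^2}\sum_\omega U_\omega U_\omega^*\Big\|\le2(3p)^u.$$

The matrix $\Theta$ is the tensor product of these factors, with repeated rows and columns. Each row occurs at most $2T/\prod_bp_b^u$ times, and each column at most $2T/T_0$ times. Thus

$$\|\Theta\|^2\le\rho^2:=4\cdot6^{uB}\,T^2/T_0. \tag{13}$$

### D.4 The Rank

Let $(\boldsymbol F,\boldsymbol E)$ be an approximation as in the theorem. Write each of the $R$ terms of $\boldsymbol F$ as a nonnegative combination of rectangles:

$$\phi_i\psi_j=\int_0^\infty\!\!\int_0^\infty\mathbf 1[\phi_i>s]\,\mathbf 1[\psi_j>t]\,ds\,dt.$$

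Call a rectangle *large* if it has more than $A=\rho^2/\eta^2$ entries. Let $\boldsymbol F'$ be the total contribution of the large rectangles.

On a large rectangle with $a$ entries, the sum of $\Theta$ has modulus at most $\rho\sqrt a\le\eta a$. The entries of $\boldsymbol F'$ sum to at most $(1+\varepsilon)T$, so

$$\Big|\sum_{i,j}F'_{ij}\Theta_{ij}\Big|\le2\eta T. \tag{14}$$

For one rank-one term, sort the rows by decreasing $\phi$ and the columns by decreasing $\psi$. Its small rectangles use only positions $(a,b)$ with $ab\le A$. There are at most $A(1+\log T)$ such positions.

Let $\mathcal S$ be the union of all small rectangles and the support of $\boldsymbol E$. Since $\boldsymbol P$ is $I_0$-spread,

$$\sum_{(i,j)\in\mathcal S}P_{ij}\le\eta T+RA(1+\log T)e^{I_0}/T. \tag{15}$$

Outside $\mathcal S$ we have $F'_{ij}=F_{ij}+E_{ij}$. On $\mathcal S$, the inequalities $0\le F'_{ij}\le F_{ij}+E_{ij}$ give

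$$|P_{ij}-F'_{ij}|\le P_{ij}+|P_{ij}-F_{ij}-E_{ij}|.$$

Combining these facts with (12), (14) and (15), we obtain

$$(1-\eta)T\le2\eta T+\varepsilon T+\eta T+RA(1+\log T)e^{I_0}/T.$$

Since $1-\varepsilon=5\eta$, it follows that

$$R\ge\frac{\eta^3\,T_0\,e^{-I_0}}{4\cdot6^{uB}(1+\log T)}.$$

Substituting (10) proves Theorem 4.4. ∎

**Remark (ordinary rank).** Let $\boldsymbol F$ be any real matrix with row-wise error at most $\varepsilon$ and $|F_{ij}|\le e^I/T$. Its squared Frobenius norm is at most $2e^I$. By (12) and (13), $4\eta T\le\rho\sqrt{2e^I\operatorname{rank}\boldsymbol F}$, so

$$\operatorname{rank}\boldsymbol F\ge2\eta^2\,6^{-uB}\,T_0e^{-I}.$$

The examples therefore also resist signed approximations that obey the same bound on entries.

## E Proofs of Theorem 4.2 and Its Consequences

Implied constants may now depend on $d_k$, $\alpha'$ and $\varepsilon$.

### E.1 The Upper Bound in the Deep Regime

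Delete the terms of (1) with $\lambda_r<1/\beta$. Their weights sum to $O(1/\beta)$, so every attention weight changes by a factor $1+O(1/\beta)$. Only $O(\log\beta)$ terms remain.

For $I\ge1$, apply Theorem 4.3 with accuracy $\varepsilon/3$ and $J=\lceil\sqrt{\Phi/I}\,\rceil=O(\log\beta)$. For large $\beta$, the resulting approximation of $\boldsymbol P$ has error at most $\varepsilon/2$ and satisfies $\boldsymbol E\le2\boldsymbol P$. Its rank obeys

$$\log R\le\sqrt{\Phi I}+O\big(\log\beta\,(\log\log\beta+\log\log(3T))\big). \tag{16}$$

Under the hypotheses of Theorem 4.2, the error term is $o(\sqrt{\Phi I})$ by (2). This bounds $R_\varepsilon(\boldsymbol P,I)$.

If $\boldsymbol P$ is $I$-spread, use (16) with $I+\log(4/\varepsilon)$ in place of $I$. Each row of $\boldsymbol E$ then has mass at most $\varepsilon/2$, so $\boldsymbol E$ can be removed. This bounds $R_\varepsilon(\boldsymbol P)$.

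### E.2 The Lower Bound in the Deep Regime

**Lemma E.1.** *There is a constant $c_1$ with the following property in the deep regime. Let $u\ge1$ be an integer with $u^2=o(\log\beta)$, and put $g_0=\Phi/((u+1)(u+2))$. Suppose*

$$I\ge g_0+c_1\log\beta,\qquad\log T\ge\Phi/(u+2),\qquad\log\log T=o(ug_0).$$

*Then there is an admissible $I$-spread matrix for which every $\varepsilon$-approximation with at most $e^{-I}T^2$ sparse entries has $\log R\ge(1-o(1))ug_0$.*

*Proof.* Take $\Gamma=\log^2\beta$ and $w=\binom{u+2}2$. Let $B$ be maximal subject to $Bw\le m$ and $\lambda_{Bw}\ge4\Gamma^2u^2$. Since $w=o(\log\beta)$, we have $B\ge1$ for large $\beta$. Geometric decay of the weights gives $Bw=O(\log\beta)$.

The weights are nonincreasing, so $2wg\le\Phi$. For the reverse estimate, bound the weights of group $b+1$ by $\mu_b$. The weights after group $B+1$ are below $4\Gamma^2u^2$ and decay geometrically. Thus

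$$\Phi\le w\log(1+\beta)+w\sum_{b\le B}\log(2\mu_b)+O((\log\log\beta)^2).$$

Since $g_0=\Phi/(2w)$, we obtain $g_0-O(\log\beta)\le g\le g_0$. In particular, $g=(1-o(1))g_0$.

We have $BI_0=O(\log^3\beta)=o(\Gamma^2)$ and $(u+1)g\le\Phi/(u+2)\le\log T$. Hence Theorem 4.4 applies. A suitable $c_1$ ensures $I\ge I_0+\log(1/\eta)$. Finally,

$$uB\log(2\Gamma u)=O(\log\beta\,\log\log\beta/u)=o(ug_0).\qquad∎$$

To finish the proof of Theorem 4.2, put $v=\sqrt{\Phi/(I-c_1\log\beta)}$ and $u=\lceil v\rceil-1$. The hypotheses give $u\to\infty$ and $u^2=o(\log\beta)$. Moreover,

$$g_0\le I-c_1\log\beta,\qquad\frac{\Phi}{u+2}\le\sqrt{\Phi I}\le\log T,\qquad ug_0=(1+o(1))\sqrt{\Phi I}.$$

Lemma E.1 gives an $I$-spread matrix with

$$\log R_\varepsilon(\boldsymbol P)\ge\log R_\varepsilon(\boldsymbol P,I)\ge(1-o(1))\sqrt{\Phi I}.$$

Together with Section E.1, this proves both assertions. ∎

**Remark (Shannon entropy).** Suppose only that every row has Shannon entropy at least $\log T-I$. By data processing for relative entropy, any set of at most $e^{-I'}T$ keys has weight at most $(I+\log2)/I'$. Taking $I'=4(I+1)/\varepsilon$ in (16) again lets us remove $\boldsymbol E$. Our examples satisfy the Shannon condition as well. Under the hypotheses of Theorem 4.2, the largest log-rank is therefore still $\Theta(\sqrt{\Phi I})$.

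### E.3 Proof of Corollary 4.5

Here $m=d_k$ and $\Phi=d_k\log(1+\beta)$. For fixed $J$, apply Theorem 4.3 and remove the sparse part as in Section E.1. This gives

$$\frac{\log R_\varepsilon(\boldsymbol P)}{\log\beta}\le\frac{d_k}{2J}+\frac{(J-1)x}2+o(1).$$

The choices $J=1$ and $J=\lceil\sqrt{d_k/x}\,\rceil$ prove the first claim.

For $d_k=\binom{u+2}2$ and $x=1/2$, the choice $J=u+1$ gives the exponent $(u+1)/2$. For the lower bound, use Theorem 4.4 with $B=1$ and $\Gamma=\log\beta$. Then $g=\frac12\log\beta$ and $I_0=g+2$. ∎

### E.4 Proof of Corollary 4.6

Use (16) with $I=\log T/(C+2)$. Since $\log\beta=\Theta(\sqrt{\log T})$, its error term is $o(\log T)$. The inequality $\sqrt{C/(C+2)}\le1-1/(C+2)$ gives the upper bound on the cost.

For the lower bound, take $u=\lfloor C\rfloor-2$. Decreasing $\beta$ only shrinks the admissible class, and $\Phi$ is continuous in $\beta$. We may therefore assume that $\Phi\le(u+2)\log T$ and $\Phi\sim(u+2)\log T$. Then $g_0\sim\log T/(u+1)$.

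Apply Lemma E.1 with $I=g_0+c_1\log\beta$. Every approximation either has more than $T^{2-1/(u+1)-o(1)}$ sparse entries or has rank at least $T^{1-1/(u+1)-o(1)}$. Since $u+1\ge C-2$, its cost is at least $T^{2-1/(C-2)-o(1)}$. ∎
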